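# A Short Proof of the Proximity Theorem for the General Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** resource allocation, submodular function, concave function, proximity, scaling.

## Abstract

Moriguchi and Shioura (2004) corrected Hochbaum's scaling algorithm for maximizing a separable concave function of $n$ integer variables with sum $B$, subject to lower bounds and integral submodular constraints. We prove their proximity theorem directly from the submodular inequality. The proof compares the output of a scaling phase with a nearest optimal solution. It needs no induction over the iterations and no earlier theorem on greedy algorithms or exchange properties. We deduce that the algorithm solves every instance that has a solution. It takes $\mathrm{O}(n(\log n+\widetilde F)\max\{\log(B/n),1\})$ time when the lower bounds have a nonnegative sum, where $\widetilde F$ is the time to compute a saturation capacity. For arbitrary lower bounds, their sum is subtracted from $B$ in the initial step size and in this estimate.

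## 1 Introduction

Let $N=\{1,\dots,n\}$, and write $\boldsymbol x(A)=\sum_{j\in A}x_j$ for $A\subseteq N$. We consider the general resource allocation problem

$$
\text{(GAP)}\quad\left|\begin{array}{ll}
\text{Maximize} & f(\boldsymbol x)=\sum_{j\in N} f_j(x_j)\\
\text{subject to} & \boldsymbol x(N)=B,\\
& \boldsymbol x(A)\le r(A)\quad (A\subseteq N),\\
& \boldsymbol x\ge \boldsymbol l,\quad \boldsymbol x\in\mathbb Z^n.
\end{array}\right.
$$

The data are concave functions $f_j:\mathbb Z\to\mathbb R$, a submodular function $r:2^N\to\mathbb Z$, a number $B\in\mathbb Z_+$, and a vector $\boldsymbol l\in\mathbb Z^n$. A vector satisfying all the constraints is called a *solution*. We assume throughout that a solution exists. There are only finitely many, so an optimal one exists.

The greedy algorithm with unit increments solves (GAP) in pseudo-polynomial time (Federgruen and Groenevelt (1986)). Hochbaum (1994) proposed to use large increments and halve them from phase to phase. Moriguchi and Shioura (2004) found errors in that algorithm and repaired them. Their main results, Theorems 3.2 and 3.3 of their paper, are a proximity theorem for one phase and the resulting guarantee for the whole algorithm. They derive proximity from Corollary 1 of Girlich et al. (1996), which says that a greedily chosen variable has a larger value in some optimal solution. The survey of Akhil and Sundaresan (2016) follows the same route. Shioura (2004) treats scaling in the wider setting of M-convex functions, starting from the simultaneous exchange property.

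The purpose of this note is to prove both theorems from the definitions. The proof of proximity consists of a one-line lemma and a single exchange of one unit. It also identifies an optimal solution that satisfies the bound: any one nearest to the output of the phase.

## 2 The Corrected Algorithm and Its Guarantees

Following Moriguchi and Shioura, we call $\boldsymbol x\in\mathbb Z^n$ *feasible* if it satisfies the constraints of (GAP) with $\boldsymbol x(N)=B$ relaxed to $\boldsymbol x(N)\le B$. The vector $\boldsymbol l$ is feasible because it lies below a solution. Let $\boldsymbol e^j$ be the $j$-th unit vector and $\boldsymbol e$ the all-one vector. By concavity, $\Delta_j(t)=f_j(t+1)-f_j(t)$ is nonincreasing in $t$. For a feasible $\boldsymbol x$, the *saturation capacity* $\widehat c(\boldsymbol x,i)$ is the largest integer $\beta$ such that $\boldsymbol x+\beta\boldsymbol e^i$ is feasible.

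For an integer $s\ge1$, one phase of the corrected algorithm is as follows. We have merged the three cases of the original description into one step. Ties are broken arbitrarily.

**Procedure greedy′(s)**

- **Step 0:** Set $\boldsymbol x:=\boldsymbol l$, $E:=N$, and $\boldsymbol\delta:=s\boldsymbol e$.
- **Step 1:** Choose $i\in E$ with the largest $\Delta_i(x_i)$.
- **Step 2:** Increase $x_i$ by $\alpha:=\min\{s,\widehat c(\boldsymbol x,i)\}$. If $\alpha>0$, set $\delta_i:=\alpha$. If $\alpha<s$, delete $i$ from $E$.
- **Step 3:** If $\boldsymbol x(N)=B$ or $E=\emptyset$, return $\boldsymbol x$. Otherwise repeat from Step 1. □

The vector $\boldsymbol x$ stays feasible and never decreases. We have $1\le\delta_i\le s$, and $\delta_i$ is the last positive increment of $x_i$ if there was one. Each iteration either adds $s$ to $\boldsymbol x(N)$ or shrinks $E$, so the number of iterations is at most

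$$
\frac{B-\boldsymbol l(N)}{s}+n. \tag{2.1}
$$

**Theorem 2.1.** *Suppose that* (GAP) *has a solution, and let $\boldsymbol z$ be the output of greedy′$(s)$. Then $\boldsymbol z(N)=B$, and every optimal solution $\boldsymbol y$ that is nearest to $\boldsymbol z$ in the $\ell_1$-norm satisfies, in each component,*

$$
\boldsymbol y>\boldsymbol z-\boldsymbol\delta\ge\boldsymbol z-s\boldsymbol e .
$$

The algorithm uses this inequality to raise the lower bounds between phases.

**Algorithm GAP′**

- **Step 0:** Set $s:=\max\{1,\lceil B/2n\rceil\}$.
- **Step 1:** Let $\boldsymbol z$ be the output of *greedy′*$(s)$. If $s=1$, return $\boldsymbol z$.
- **Step 2:** Set $l_j:=\max\{l_j,\,z_j-s+1\}$ for all $j\in N$, then set $s:=\lceil s/2\rceil$ and repeat from Step 1. □

Arithmetic operations and evaluations of $f_j$ are counted as unit time, and $\widetilde F$ denotes the time for one evaluation of $\widehat c$.

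**Theorem 2.2.** *Suppose that* (GAP) *has a solution. Then GAP′ returns an optimal solution. If $\boldsymbol l(N)\ge0$, it runs in*

$$
\mathrm O\bigl(n(\log n+\widetilde F)\max\{\log(B/n),1\}\bigr)
$$

*time. For arbitrary $\boldsymbol l$, the same conclusions hold when $B$ is replaced by $B-\boldsymbol l(N)$ in Step 0 of GAP′ and in the time bound.*

Our statements make explicit two conventions that Moriguchi and Shioura leave implicit. The following examples show that their theorems cannot hold without them.

**Example 2.3.** The time bound in terms of $B$ alone needs a condition on $\boldsymbol l$. Take $n=2$, $B=1$, $\boldsymbol l=(-M,0)$ with $M\in\mathbb Z_+$, and $r(A)=\min\{|A|,1\}$. The algorithm starts with $s=1$ and makes $M+1$ unit increments, although $n$ and $B$ are fixed. □

**Example 2.4.** The constraints $\boldsymbol x(A)\le r(A)$ must include $A=N$, which amounts to $B\le r(N)$. Take $n=B=3$, $\boldsymbol l=\boldsymbol 0$, $f(\boldsymbol x)=x_1$, and $r(A)=2\min\{|A|,1\}$. If only proper subsets are constrained, the unique solution is $(1,1,1)$, but the algorithm stops at $(2,0,0)$. □

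## 3 Proofs of the Theorems

Since a solution exists, $r(\emptyset)\ge0$ and $r(N)\ge B$. We lower these two values to

$$
r(\emptyset)=0,\qquad r(N)=B .
$$

This changes neither the feasible vectors nor the solutions. It also preserves submodularity: the inequality $r(S\cup T)+r(S\cap T)\le r(S)+r(T)$ is an identity for nested sets, and otherwise $\emptyset$ and $N$ can occur only on its left side.

A set $A$ is *tight* for a feasible vector $\boldsymbol x$ if $\boldsymbol x(A)=r(A)$. The rest of the proof uses submodularity only through the next lemma.

**Lemma 3.1.** *Let $\boldsymbol x$ and $\boldsymbol y$ be feasible, let $S$ be tight for $\boldsymbol x$, and let $T$ be tight for $\boldsymbol y$. Then $\boldsymbol x(T\setminus S)\le\boldsymbol y(T\setminus S)$. If equality holds, then $S\cup T$ is tight for $\boldsymbol x$ and $S\cap T$ is tight for $\boldsymbol y$.*

*Proof.* In the chain

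$$
\boldsymbol x(S\cup T)+\boldsymbol y(S\cap T)\le r(S\cup T)+r(S\cap T)\le r(S)+r(T)=\boldsymbol x(S)+\boldsymbol y(T),
$$

the last expression minus the first is $\boldsymbol y(T\setminus S)-\boldsymbol x(T\setminus S)$. □

Taking $\boldsymbol y=\boldsymbol x$ shows that the tight sets of a feasible vector are closed under union and intersection. Let $S(\boldsymbol x)$ be the largest tight set of $\boldsymbol x$. By integrality, $\widehat c(\boldsymbol x,j)=0$ exactly when $j\in S(\boldsymbol x)$. Also, a set that is tight for $\boldsymbol x$ is tight for every feasible vector above $\boldsymbol x$.

**Proof of Theorem 2.1.** An index leaves $E$ only when its saturation capacity is used up. Thus, after each step of the procedure,

$$
N\setminus E\subseteq S(\boldsymbol x). \tag{3.1}
$$

In particular, $N$ is tight when $E=\emptyset$, so $\boldsymbol z(N)=B$ under either stopping rule.

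Suppose that $y_i\le z_i-\delta_i$ for some $i$. Then $z_i>y_i\ge l_i$, so the $i$-th variable was increased at some time. Let $\boldsymbol x$ be the vector just before its last increase. Then $\boldsymbol x\le\boldsymbol z$ and $y_i\le x_i<z_i$.

Put $S=S(\boldsymbol x)$, which is tight for $\boldsymbol z$ and does not contain $i$. Let $T$ be the smallest tight set of $\boldsymbol y$ containing $i$; it exists because $N$ is tight for $\boldsymbol y$. Lemma 3.1 gives $\boldsymbol z(T\setminus S)\le\boldsymbol y(T\setminus S)$. Since $i\in T\setminus S$ and $y_i<z_i$, there is an index

$$
j\in T\setminus S\quad\text{with}\quad y_j>z_j\ge x_j\ge l_j .
$$

Consider $\boldsymbol y'=\boldsymbol y+\boldsymbol e^i-\boldsymbol e^j$. Because $j\in T$, every tight set of $\boldsymbol y$ that contains $i$ also contains $j$. Together with $y_j>l_j$, this shows that $\boldsymbol y'$ is a solution. Because $j\notin S$, (3.1) shows that $j$ was in $E$ when $i$ was chosen at $\boldsymbol x$. Concavity and the greedy choice therefore give

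$$
\Delta_i(y_i)\ge\Delta_i(x_i)\ge\Delta_j(x_j)\ge\Delta_j(y_j-1),
$$

that is, $f(\boldsymbol y')\ge f(\boldsymbol y)$. So $\boldsymbol y'$ is optimal and $\|\boldsymbol y'-\boldsymbol z\|_1=\|\boldsymbol y-\boldsymbol z\|_1-2$, which contradicts the choice of $\boldsymbol y$. □

**Proof of Theorem 2.2.** Step 2 of *GAP′* can only shrink the set of solutions, and by Theorem 2.1 it keeps an optimal one. Hence the current problem always has an optimal solution, and each such solution is optimal for the original problem. In the last phase, Theorem 2.1 gives an optimal $\boldsymbol y\ge\boldsymbol z$ with $\boldsymbol y(N)=B=\boldsymbol z(N)$, so $\boldsymbol z=\boldsymbol y$. This argument applies to any initial $s\ge1$.

For the running time, we check that $B-\boldsymbol l(N)\le2ns$ at the start of every phase. For the first phase this follows from Step 0, in both cases of the theorem. After a phase with step size $s$ and output $\boldsymbol z$, the new lower bounds satisfy

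$$
B-\boldsymbol l(N)=\boldsymbol z(N)-\boldsymbol l(N)\le n(s-1)\le 2n\lceil s/2\rceil .
$$

By (2.1), each phase has at most $3n$ iterations. If $E$ is kept in a heap with keys $\Delta_j(x_j)$, a phase takes $\mathrm O(n(\log n+\widetilde F))$ time. There are $1+\lceil\log_2 s_0\rceil$ phases, where $s_0$ is the initial step size, and the bound follows. □

We close by comparing this proof with the earlier ones. Its tools are classical. The sets $S$ and $T$ are the values of the saturation and dependence functions of Fujishige (1991), and their lattice property goes back to Edmonds (1970). Finding $j$ in $T\setminus S$ is the polymatroid form of the circuit–cocircuit argument for the symmetric exchange property of Brualdi (1969). Choosing a nearest optimum is a familiar device in discrete convex analysis (see Murota (2003)). The iteration count follows Hochbaum (1994).

The simplification comes from applying these tools directly to the final output $\boldsymbol z$, which removes two layers of the earlier argument.

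1. **No induction over the iterations is needed.** The corollary of Girlich et al. supplies an optimal solution for one variable at one iteration, and that solution may change from one iteration to the next. To obtain a single solution for all variables, one has to apply it repeatedly to problems with raised lower bounds. Here $\boldsymbol y$ is chosen once and serves for all variables.

2. **No auxiliary theorem is needed.** We use neither that corollary, nor the optimality of the unit greedy algorithm, nor the M-convexity of the problem. The first two are instead by-products. The case $s=1$ of Theorem 2.1 is the optimality of the unit greedy algorithm. The exchange in its proof uses only that $\boldsymbol x\le\boldsymbol z$ are feasible, that $x_i<z_i$, and that $i$ maximizes $\Delta_j(x_j)$ over $j\notin S(\boldsymbol x)$. Taking $\boldsymbol z=\boldsymbol x+\boldsymbol e^i$ therefore proves the corollary.

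The proof also shows where the correction to Hochbaum's procedure enters. It is needed for (3.1), which fails if an index can leave $E$ before its capacity is used up.

The full texts of Girlich et al. (1996) and Shioura (2004) were not at hand. The former is described as quoted by Moriguchi and Shioura, and the latter from memory. No proof above depends on either.
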